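# Shallow targets are trainable with the shadow overlap, whatever their degree

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and contribution

To prepare an $n$-qubit target $|\psi\rangle$ with a parametrized circuit, one needs a measurable loss whose variance at random initialization is at least $1/\mathrm{poly}(n)$. We call such a loss *trainable*. The fidelity is not trainable: it has a *barren plateau*, that is, variance $2^{-\Omega(n)}$ [1, 2]. Huang, Preskill and Soleimanifar [3] proposed their *shadow overlap* as a replacement.

Salah, Cerf and Landman (SCL) [4] gave a criterion for this loss in terms of the Walsh–Hadamard degree $d_\star$ of the target. Their main theorem states that, at fixed depth, the loss is trainable if $d_\star=O(\log n)$ and has a barren plateau if $d_\star=\Theta(n)$. They also identify trainability with short-range correlations. Section 5 exhibits two difficulties with this picture. (i) *The degree is generically maximal.* Almost every brickwork state of depth at least two on a ring has $d_\star=n-1$, so the positive statement misses almost every state that such a circuit can prepare. (ii) *Short-range correlations do not suffice.* Some targets of depth two have a barren plateau.

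The passage from Pauli weights to variances is well understood [2, 5, 6, 7]. What is missing is a lower bound on the low-weight part of the shadow overlap observable. This observable depends nonlinearly on the target, through conditional states that can depend on distant measurement outcomes even at constant depth [8]. Part of our solution uses random measurement bases, an idea taken from certification. Chen and Zhang [9] defined the shadow overlap in Haar-random product bases and studied its operator size for Haar-random targets, and Du et al. [10] use random Pauli bases. We know of no earlier trainability theorem for these variants.

**Main results.** We replace the degree condition by a necessary and sufficient one, and verify it for shallow targets with no assumption on their degree. Our main theorem implies that **for every state prepared by a constant-depth local circuit on a lattice of any dimension, the shadow overlap in a random product basis has variance $\Theta(1/n)$**. This is the largest possible order. The loss stays trainable when the trained circuit has depth $O(\log n)$.

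The results are: i) an *exact* criterion for all targets, which contains the positive half of the SCL theorem (Theorem 1); ii) trainability in the *computational* basis for most targets of depth up to order $\log n/\log\log n$, on any architecture, which also refutes the negative half (Theorem 2); iii) an exact decomposition of the random-basis observable through the logarithm of the target's Husimi function (Lemma 2); iv) trainability in a *random* basis for every constant-depth lattice target, and for every frustration-free ground state with local topological order (Theorem 3).

## 2 The loss and the circuit

A product basis is a list of axes $u\in(S^2)^n$. For $m\in(S^2)^n$, let $r_k(m)$ be the Bloch vector of qubit $k$ after every other qubit $j$ of $|\psi\rangle$ is projected onto the Bloch vector $m_j$. The shadow overlap in the basis $u$ is $\mathcal L(\theta)=\langle\psi_\theta|L|\psi_\theta\rangle$, where

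$$L=\frac{\mathbb I}2+\frac{R}{2n},\qquad R=\sum_{k=1}^nR_k,\qquad R_k=\sum_{s\in\{\pm1\}^{n-1}}\ \bigotimes_{j\ne k}\frac{\mathbb I+s_ju_j\cdot\sigma_j}{2}\otimes r_k(su)\cdot\sigma_k. \tag{1}$$

Here $su=(s_ju_j)_{j\neq k}$. We assume that the conditional states in (1) are defined, which holds for every target and almost every $u$. The computational basis gives the loss of [3, 4], and there we write $r_k(z)$ with $z\in\{0,1\}^{n-1}$.

One may also draw $u$ from a distribution at each shot, which averages (1). A bar, as in $\bar R$, denotes the average over independent uniform axes.

For a Pauli string $P$ of weight $|P|$, put $\hat R(P)=2^{-n}\operatorname{tr}(RP)$. Every version of the loss satisfies

$$\|R_k\|\le1,\qquad \hat R_k(P)=0\ \text{ unless }k\in\operatorname{supp}P. \tag{2}$$

The trained state $|\psi_\theta\rangle=U(\theta)|0\rangle^{\otimes n}$ comes from the block circuit of [2], with arbitrary connectivity. Each of its $D\ge1$ layers partitions the qubits into blocks of at most $q=O(1)$ qubits. At initialization the blocks are independent unitary 2-designs.

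## 3 Pauli decomposition & low-degree mass

We define the *low-degree mass* of the loss as

$$\mu(d)=\frac1n\sum_{|P|\le d+1}\hat R(P)^2 .$$

In the computational basis, let $\hat r_k^\alpha(S)$ be the Walsh–Hadamard coefficients of $z\mapsto r_k^\alpha(z)$. The degree $d_\star$ is the largest $|S|$ with a nonzero coefficient. With $Z_S=\prod_{j\in S}\sigma_j^z$, the decomposition of [4] gives

$$\hat R(Z_S\sigma_k^\alpha)=\hat r_k^\alpha(S)\quad(\alpha=x,y),\qquad \hat R(Z_S)=\sum_{k\in S}\hat r_k^z(S\setminus k).$$

The terms of the last sum can cancel. Our first lemma shows that they never reduce the total mass.

**Lemma 1** (No net cancellation). *In the computational basis, $\mu(d_\star)\ge1$.*

*Proof.* We have $n\mu(d_\star)=2^{-n}\operatorname{tr}R^2$ and $R_k^2=\mathbb I$. It therefore suffices to show $\operatorname{tr}(R_jR_k)\ge0$ for $j\ne k$. By continuity we may assume that no amplitude vanishes. Only diagonal entries contribute to this trace, and

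$$\langle x|R_k|x\rangle=\tanh\log|\psi(x)/\psi(x^k)|,$$

where $x^k$ is $x$ with bit $k$ flipped.

Split the hypercube into squares in the directions $j,k$. On a square with vertices $x_1,\dots,x_4$ in cyclic order, put $y_i=\log|\psi(x_i)/\psi(x_{i+1})|$ and $t_i=\tanh y_i$. The square contributes $-(t_1+t_3)(t_2+t_4)$. The two factors have the signs of $y_1+y_3$ and of $y_2+y_4=-(y_1+y_3)$, so the contribution is nonnegative. ∎

For a random basis we use the *Husimi function* of a state $\rho$,

$$Q_\rho(m)=\operatorname{tr}\Big[\rho\bigotimes_j(\mathbb I+m_j\cdot\sigma_j)\Big]=\sum_P\operatorname{tr}(\rho P)\,m^P,\qquad m^P=\prod_{j\in\operatorname{supp}P}m_j^{P_j}.$$

Expectations over $m$ are always uniform. With respect to this measure, $Q_\rho$ is a probability density that is positive almost everywhere. Put

$$f=\log Q_\psi,\qquad \hat f(P)=\mathbb E[f(m)\,m^P].$$

The function $f$ is integrable by Lemma 4(a) below.

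**Lemma 2** (Exact decomposition in a random basis). *For every target,*

$$\bar R=2\sum_P|P|\,\hat f(P)\,P .$$

*Proof.* Each $su$ in (1) is uniform, so

$$\bar R_k=\mathbb E\Big[\bigotimes_{j\ne k}(\mathbb I+m_j\cdot\sigma_j)\otimes r_k(m)\cdot\sigma_k\Big].$$

If $k\in\operatorname{supp}P$, the coefficient of $P$ in $\bar R_k$ is thus $\mathbb E\big[r_k^{P_k}\prod_{j\in\operatorname{supp}P\setminus k}m_j^{P_j}\big]$.

Now $Q_\psi$ equals $1+m_k\cdot r_k$ times a factor independent of $m_k$. Since $|r_k|=1$,

$$\mathbb E_{m_k}[m_kf]=r_k\cdot\frac12\int_{-1}^1t\log(1+t)\,dt=\frac{r_k}2 .$$

The coefficient is therefore $2\hat f(P)$ for each of the $|P|$ choices of $k$. ∎

## 4 The exact trainability criterion

The next statement is standard (see in particular [6]). We prove it in the form we need.

**Proposition 1** (Variance formula). *Let $v(P)=\mathbb E_\theta\langle\psi_\theta|P|\psi_\theta\rangle^2$. Then*

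$$\operatorname{Var}_\theta\mathcal L=\frac1{4n^2}\sum_P\hat R(P)^2\,v(P),\qquad 4^{-qD|P|}\le v(P)\le(2/3)^{|P|}.$$

*Proof.* Only second moments occur, so we may take the blocks to be uniform Clifford gates. The law of $|\psi_\theta\rangle$ is then invariant under single-qubit Cliffords. Pauli invariance makes the expectation values of distinct nonidentity strings centred and uncorrelated, which gives the formula.

By the same invariance, $v(P)$ depends only on $S=\operatorname{supp}P$. In any state, the squared expectations of the $3^{|S|}$ strings with support $S$ sum to at most $2^{|S|}$. This gives the upper bound.

For the lower bound, propagate $P$ backwards through the circuit. A block on which the current string is nontrivial maps its part to $\pm\sigma^z$ on the block's first qubit with probability at least $4^{-q}$. If this always happens, at most $|P|$ blocks are involved in each layer, and the final string has expectation $\pm1$ in $|0\rangle^{\otimes n}$. ∎

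**Theorem 1** (Exact criterion). *For every target, every version of the loss and every integer $d\ge0$,*

$$\frac{\mu(d)}{4n}\,4^{-qD(d+1)}\ \le\ \operatorname{Var}_\theta\mathcal L\ \le\ \min\Big\{\frac1{4n},\ \frac{\mu(d)}{4n}+(2/3)^d\Big\}. \tag{3}$$

*Consequently, at fixed depth:*

- *the loss is **trainable** if and only if $\mu(d)\ge1/\mathrm{poly}(n)$ for some $d=O(\log n)$;*
- *it has a **barren plateau** if and only if $\mu(\lfloor cn\rfloor)\le2^{-\Omega(n)}$ for some constant $c>0$.*

*Proof.* Split the sum in Proposition 1 at weight $d+1$. The low-weight part gives the lower bound, and it is at most $\mu(d)/4n$. The rest is at most $(2/3)^d$, because $\sum_P\hat R(P)^2\le\|R\|^2\le n^2$.

By (2) and Cauchy–Schwarz, $\hat R(P)^2\le|P|\sum_k\hat R_k(P)^2$. We also have $\sum_P\hat R_k(P)^2\le1$ and $w(2/3)^w\le1$ for all $w$. Hence the variance is at most $1/4n$.

The equivalences follow from (3). For necessity, take $d$ to be a large multiple of $\log n$ in the first case and a small multiple of $n$ in the second. ∎

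With Lemma 1, the choice $d=d_\star$ recovers the positive half of the SCL theorem. Also, if $\mu(d)=\Omega(1)$ for a constant $d$, then the variance is $\Theta(1/n)$ at fixed depth and inverse polynomial for $D=O(\log n)$. The next two sections bound $\mu(d)$ from below at constant $d$.

## 5 Trainable targets in the computational basis

Write $\bar r_k=\mathbb E_z\,r_k(z)$ for uniform $z$, so that $\mu(0)=\frac1n\sum_k|\bar r_k|^2$.

*Ising ground states.* Let $\psi>0$ be the ground state of $H_Z-h\sum_k\sigma_k^x$, with energy $E_0<0$. Here $h>0$, and $H_Z$ is any real traceless diagonal operator. The eigenvalue equation reads

$$h\sum_k\psi(x^k)/\psi(x)=H_Z(x)-E_0 .$$

Averaging over $x$ gives $h\sum_k\mathbb E_z[1/r_k^x]=|E_0|$. Jensen's inequality then yields $\mu(0)\ge(nh/E_0)^2$. For the chain with coupling $J$ this is at least $h^2/(|J|+h)^2$. The example $h>J$ of [4] thus extends to the critical point and the ordered phase, where correlations are long-ranged.

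*Random shallow targets.* We need an elementary case of polynomial anticoncentration, in the spirit of [11].

**Lemma 3** (Small values). *Let $F$ be a nonzero multilinear function of $s$ complex $2\times2$ matrices, and let $F_{\max}=\max_{SU(2)^s}|F|$. For independent Haar-random $g_i\in SU(2)$,*

$$\mathbb E\,\big(F_{\max}/|F(g)|\big)^{1/2}\le4^s.$$

*Proof.* Let $s=1$ and identify $SU(2)$ with $S^3$. The real or the imaginary part of $F$ is a real linear form of norm at least $F_{\max}/\sqrt2$. A coordinate on $S^3$ has density at most $2/\pi$, so the expectation is at most $2^{1/4}\cdot8/\pi<4$.

For general $s$, let $g^*$ be a maximizer. The first case gives $\mathbb E_{g_1}|F(g_1,g_2,\dots)|^{-1/2}\le4|F(g_1^*,g_2,\dots)|^{-1/2}$. Iterate over the variables. ∎

**Theorem 2** (Most shallow targets). *Let $|\psi\rangle$ be produced from $|0\rangle^{\otimes n}$ by independent Haar-random two-qubit gates, in any fixed arrangement in which each qubit meets between $1$ and $T$ gates. There is a universal $c>0$ such that, for $\eta\in(0,1)$ and $p=(c\eta/T)^{32T}$,*

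$$\operatorname{Var}_\theta\mathcal L\ge\frac{p\,4^{-qD}}{4n}\qquad\text{with probability at least }1-\eta-e^{-pn}.$$

*In particular, if $T\le\log n/(200\log\log n)$ and $D=O(\log n)$, the loss is trainable with probability $1-o(1)$.*

*Proof.* We find qubits that interact weakly, and show that they stay polarized when all the others are postselected.

Write each gate as $G(w\otimes g)$, with independent Haar-random $G\in U(4)$ and $w,g\in SU(2)$. Put $\epsilon=(\eta/(512T))^2$. Call a qubit *quiet* if $\|G-\mathbb I\|\le\epsilon$ for every gate it meets. Since $U(4)$ has dimension 16, this has probability at least $p_0=(c_0\epsilon)^{16T}$ for a universal $c_0\in(0,1]$. Choose $c$ so that $p_0\ge8(T+1)p$.

There are at least $n/(T+1)$ qubits no two of which share a gate, and these are quiet independently. By the Chernoff bound, at least $4pn$ qubits are quiet, except with probability $e^{-pn}$.

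Condition on all the matrices $G$, and fix a quiet qubit $k$ and an outcome $z$. For the $t\le T$ gates meeting $k$, let $w_i$ be the $SU(2)$ factor on $k$ and $g_i$ the factor on its partner. Delete qubit $k$ and replace the $i$-th of these gates by a matrix $B_i$ on the partner. The amplitude of $z$ is then a multilinear function $F(B_1,\dots,B_t)$.

Almost surely $F(g)\ne0$. Indeed, $F(g)$ is real-analytic in all the gate variables, and it is nonzero when every $G=\mathbb I$ and the $SU(2)$ factors prepare $z$. For the same reason, almost surely no amplitude of $|\psi\rangle$ vanishes.

Expand each $G_i-\mathbb I$ into 16 Pauli products, whose coefficients have modulus at most $\epsilon$. The unnormalized conditional state of qubit $k$ becomes

$$F(g)\big(|\phi\rangle+|e\rangle\big),\qquad|\phi\rangle=w_t\cdots w_1|0\rangle,\qquad\|e\|\le\sum_{\emptyset\ne S\subseteq[t]}(16\epsilon)^{|S|}\frac{F_S}{|F(g)|}.$$

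Here $F_S$ is the maximum of $|F|$ over $B_i\in SU(2)$ for $i\in S$, with $B_i=g_i$ for $i\notin S$. Use subadditivity of the square root, and apply Lemma 3 to the variables in $S$ with all others fixed:

$$\mathbb E\|e\|^{1/2}\le(1+16\sqrt\epsilon)^T-1\le\eta/4 .$$

Let $\beta$ be the Bloch vector of $|\phi\rangle$, which does not depend on $z$. The sine of the angle between the lines through $\phi$ and $\phi+e$ is at most $\min(1,\|e\|)$. Therefore

$$1-\beta\cdot r_k(z)\le2\min(1,\|e\|)^2\le2\|e\|^{1/2}.$$

Averaging over $z$ gives $\mathbb E(1-|\bar r_k|)\le\eta/2$. By Markov's inequality, the mean of $|\bar r_k|$ over the quiet qubits is at least $1/2$, except with probability $\eta$. In that case $\mu(0)\ge p$, and (3) applies.

For the last claim take $\eta=1/\log n$, which gives $p\ge n^{-1/2}$ for large $n$. ∎

The word "most" cannot be replaced by "all".

**Proposition 2** (A barren target of depth two). *For even $n\ge4$, some depth-two brickwork state on a ring has $\operatorname{Var}_\theta\mathcal L\le(2/3)^{n/2}$. Moreover, at each depth $T\ge2$, almost every brickwork state on the ring has $d_\star=n-1$.*

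*Proof.* Write $X,Y,Z$ for the Pauli matrices, and let $V=(\mathbb I+i(X+Y+Z))/2$, which is unitary. Group the qubits into consecutive pairs with output bits $(x_j,y_j)$.

The first layer joins the second qubit of each pair to the first qubit of the next, in the state $\sum_t|tt\rangle/\sqrt2$. The link closing the ring is prepared in $\sum_{t,s}V_{ts}|ts\rangle/\sqrt2$ instead. The second layer applies to each pair the unitary with entries $\langle xy|G|st\rangle=(X^xZ^y)_{st}/\sqrt2$. Then

$$\psi(x,y)=2^{-n/2}\operatorname{tr}\Big(V\prod_jX^{x_j}Z^{y_j}\Big)=2^{-n/2}\,i^{\chi}\,(-1)^{\sum_{l<j}y_lx_j},$$

where $\chi\in\{0,1\}$ is the parity of all $n$ bits.

Changing $x_j$ from 0 to 1 multiplies $\psi$ by $\pm i$. The sign is given by the parity of all other bits except $y_1,\dots,y_{j-1}$. The same holds for $y_j$, with $x_{j+1},\dots,x_{n/2}$ excepted. So the $R_k$ are distinct Pauli strings $Z_S\sigma_k^y$ of weight above $n/2$, and Proposition 1 gives the bound.

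For the qubit $k$ carrying $x_1$, we have $\hat r_k^y([n]\setminus k)=1$. This coefficient is a ratio of real-analytic functions on the connected manifold of gate choices. Both functions are nonzero at our example, padded with identity layers. Hence both are nonzero almost everywhere. ∎

By Theorem 2 and Proposition 2, a typical brickwork target of constant depth has both $d_\star=n-1$ and variance $\Theta(1/n)$. Linear degree therefore does not imply a barren plateau.

## 6 Trainable targets in a random basis

We now remove the exceptional targets. Let $\rho_A$ be the marginal of $|\psi\rangle$ on $A$. Given a partition $A,C,E$ of the qubits, let $\rho_A^m$ be the normalized state of $A$ after $E$ is projected onto the Bloch vectors $m_E$ and $C$ is traced out. Call $A$ *$\varepsilon$-shielded* if some such partition satisfies

$$|C|\le\varepsilon|A|,\qquad\mathbb E\,\|\rho_A^m-\rho_A\|_1\le\varepsilon .$$

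Consider a family of targets on a $\nu$-dimensional cubic grid or torus, with $n=N^\nu$. Call the family *shielded* if there is a function $\varepsilon(\ell)\to0$ such that, for each $\ell$ and all large $n$, every cube of side $\ell$ is $\varepsilon(\ell)$-shielded. This holds for the following targets.

- *All constant-depth states.* Suppose $|\psi\rangle$ is prepared by $T$ layers of nearest-neighbour gates. Let $C$ consist of the sites outside $A$ within distance $2T$ of it. The backward light cones of $A$ and $E$ are disjoint, so $\rho_{AE}=\rho_A\otimes\rho_E$ and $\rho_A^m=\rho_A$. We can take $\varepsilon(\ell)=(1+4T/\ell)^\nu-1$.
- *Frustration-free ground states with local topological order* [12]. We use this condition in the following form. Any state annihilated by the Hamiltonian terms supported within distance $s$ of a cube $A$ of side $\ell$ has marginal on $A$ within $\mathrm{poly}(\ell)\Delta(s)$ of $\rho_A$ in trace norm, where $\Delta$ decays superpolynomially. Projecting the more distant qubits preserves these constraints, so $s=\lceil\sqrt\ell\,\rceil$ works. Injective translation-invariant matrix product states are examples [13].

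Our tool is the relative entropy $W(\rho)=\mathbb E[Q_\rho\log Q_\rho]$ of the Husimi density with respect to the uniform one. Up to a sign and an additive constant, it is the Wehrl entropy [14]. As a relative entropy to a product measure, $W$ is convex and superadditive over disjoint subsystems.

**Lemma 4** (Husimi estimates). *For states $\rho,\rho'$ on $a$ qubits:*

*(a) $\log Q_\rho$ is integrable, and $-a\le\mathbb E\log Q_\rho\le0$;*

*(b) $\big|\mathbb E[(Q_{\rho'}-Q_\rho)\log Q_\rho]\big|\le2a\,\|\rho'-\rho\|_1$;*

*(c) $W(\rho)\ge\frac12\,36^{-a}\,\|\rho-\mathbb I/2^a\|_1^2$.*

*Proof.* Projecting the qubits one at a time gives $Q_\rho=\prod_j(1+m_j\cdot\beta_j)$. Here $|\beta_j|\le1$, and $\beta_j$ depends only on $m_1,\dots,m_{j-1}$. Since

$$\mathbb E_{m_j}(1+m_j\cdot\beta_j)^{-1/2}=\frac2{\sqrt{1+|\beta_j|}+\sqrt{1-|\beta_j|}}\le\sqrt2,$$

we get $\mathbb E\,Q_\rho^{-1/2}\le2^{a/2}$. Also $Q_\rho\le2^a$ and $\mathbb E\,Q_\rho=1$. Jensen's inequality now gives (a).

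For any state $\tau$, Jensen's inequality for the density $Q_\tau\le2^a$ gives

$$-3a\log2\le-2\log\mathbb E[Q_\tau Q_\rho^{-1/2}]\le\mathbb E[Q_\tau\log Q_\rho]\le a\log2 .$$

Writing $\rho'-\rho=\frac12\|\rho'-\rho\|_1(\tau_+-\tau_-)$ with states $\tau_\pm$ proves (b).

For (c), put $\gamma=\|\rho-\mathbb I/2^a\|_1$. Then

$$\gamma^2\le2^a\|\rho-\mathbb I/2^a\|_2^2=\sum_{P\ne\mathbb I}(\operatorname{tr}\rho P)^2,$$

so some $P\ne\mathbb I$ has $|\operatorname{tr}\rho P|\ge2^{-a}\gamma$. We have $\mathbb E[(Q_\rho-1)m^P]=3^{-|P|}\operatorname{tr}\rho P$ and $|m^P|\le1$. Hence $\mathbb E|Q_\rho-1|\ge6^{-a}\gamma$, and Pinsker's inequality gives (c). ∎

The key step is to test the coefficients of Lemma 2 against the target's own correlations. The whole effect of the distant qubits then reduces to a boundary term, as in the relative entropy arguments used for classical Gibbs measures.

**Proposition 3** (Local witness). *Let $A$ be $\varepsilon$-shielded, and put $\bar\rho=\mathbb E\,\rho_A^m$. Then*

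$$\Gamma_A:=\sum_{\emptyset\ne\operatorname{supp}P\subseteq A}\langle\psi|P|\psi\rangle\,\hat f(P)\ \ge\ W(\bar\rho)-3\varepsilon|A| .$$

*Proof.* By definition, $\Gamma_A=\mathbb E[(Q_{\rho_A}(m_A)-1)f]$. Projecting first $E$, then $A$, then $C$ gives

$$f=\log Q_{\rho_E}(m_E)+\log Q_{\rho_A^m}(m_A)+\log Q_\xi(m_C),$$

where $\xi$ is the state of $C$ conditioned on $m_E$ and $m_A$. We bound the three contributions to $\Gamma_A$.

The first term does not depend on $m_A$, so it contributes zero.

The average of the third term over $m_C$ lies in $[-|C|,0]$ by Lemma 4(a). Its means under the two probability densities $Q_{\rho_A}$ and $1$ thus differ by at most $|C|\le\varepsilon|A|$.

For the second term, fix $m_E$. Lemma 4(a) and (b) give

$$\mathbb E_{m_A}\big[(Q_{\rho_A}-1)\log Q_{\rho_A^m}\big]\ge W(\rho_A^m)-2|A|\,\|\rho_A^m-\rho_A\|_1 .$$

Average over $m_E$ and use the convexity of $W$. ∎

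**Theorem 3** (All shallow lattice targets). *For every shielded family there are constants $\delta>0$ and $a\in\mathbb N$, depending only on $\nu$ and $\varepsilon(\cdot)$, with the following property. For all large $n$, the bounds*

$$\frac{\delta^2\,2^{-a-\nu}\,4^{-qDa}}{4n}\ \le\ \operatorname{Var}_\theta\mathcal L\ \le\ \frac1{4n}$$

*hold for every $q$ and $D$ in each of these cases:*

*(a) always, if a fresh uniform product basis is drawn at each shot;*

*(b) with probability at least $1-e^{-K\delta^2/2}$, if $K\ge1$ independent uniform product bases are drawn once and the loss is their average.*

*The variance is then $\Theta(1/n)$ at fixed depth, and the loss is trainable for $D=O(\log n)$.*

*Proof. Step 1: small cubes are far from maximally mixed.* Choose $\ell_0$ with $\varepsilon(\ell_0)\le1/4$, and put $b=\ell_0^\nu$. Let $B$ be a cube of side $\ell_0$, with shield $C$. The conditional state of $B\cup C$ is pure and $|C|<b$, so $\rho_B^m$ has rank at most $2^{b-1}$. Hence $\|\rho_B^m-\mathbb I/2^b\|_1\ge1$. By shielding, $\|\rho_B-\mathbb I/2^b\|_1\ge3/4$.

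*Step 2: large cubes have an extensive witness.* Put $\delta=36^{-b}/(16b)$. Choose a multiple $\ell$ of $\ell_0$ with $\varepsilon(\ell)\le\delta/3$, and put $a=\ell^\nu$. Tile a cube $A$ of side $\ell$ by $a/b$ small cubes.

Since $\|\bar\rho-\rho_A\|_1\le\varepsilon(\ell)\le1/4$, the marginal of $\bar\rho$ on each small cube differs from $\mathbb I/2^b$ by at least $1/2$ in trace norm. Superadditivity and Lemma 4(c) give

$$W(\bar\rho)\ge\frac ab\cdot\frac{36^{-b}}8=2\delta a .$$

By Proposition 3, $\Gamma_A\ge\delta a$.

*Step 3: a bounded linear statistic.* For $N\ge\ell$, take $M=\lfloor N/\ell\rfloor^\nu\ge n/(2^\nu a)$ disjoint cubes $A_i$ of side $\ell$. Define

$$\Lambda(R)=\frac1{Ma}\sum_{i=1}^M\ \sum_{\emptyset\ne\operatorname{supp}P\subseteq A_i}\frac{\langle\psi|P|\psi\rangle}{|P|}\,\hat R(P).$$

By Lemma 2 and Step 2, $\Lambda(\bar R)=\frac2{Ma}\sum_i\Gamma_{A_i}\ge2\delta$.

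We claim that $|\Lambda(R)|\le1$ in every basis. For $k\in A_i$ and $t\in[0,1]$, form a state $\tau_{k,t}$ by applying depolarizing channels to $|\psi\rangle$. These leave qubit $k$ alone, shrink Bloch vectors by the factor $t$ on the rest of $A_i$, and depolarize all other qubits completely. By (2) and $\int_0^1t^{|P|-1}dt=1/|P|$,

$$\Lambda(R)=\frac1{Ma}\sum_i\sum_{k\in A_i}\int_0^1\operatorname{tr}(\tau_{k,t}R_k)\,dt .$$

The claim follows from $\|R_k\|\le1$.

By Hoeffding's inequality, the average over $K$ independent bases has $\Lambda\ge\delta$ with probability at least $1-e^{-K\delta^2/2}$.

*Step 4: from the statistic to the mass.* Suppose $\Lambda(R)\ge\delta$. In each cube, $\sum_P\langle\psi|P|\psi\rangle^2\le2^a$. Cauchy–Schwarz gives

$$(\delta Ma)^2\le M2^a\cdot n\,\mu(a-1).$$

Thus $\mu(a-1)\ge\delta^22^{-a-\nu}$, and (3) completes the proof. ∎

The case $K=1$ concerns the unmodified loss of [3, 4]. It shows that **every constant-depth lattice target is trainable in a constant fraction of all fixed product bases**. This includes the target of Proposition 2.

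## 7 Limits of the results

As in [4], trainability refers to the variance at initialization. We do not prove that gradient ascent converges.

The constants in Theorem 3 do not depend on $n$, but they are poor: for targets of depth $T$ the proof gives $a=\exp(O(T^\nu))$. The random-basis loss also needs the target's amplitudes in product bases. These are efficiently computable for matrix product states, and in general we treat them as an oracle.

We leave open whether a single random basis succeeds with probability $1-o(1)$, and whether Theorem 3 holds for constant-depth targets with arbitrary connectivity.
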